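# Asynchronous Schwarz iterations for symmetric positive semidefinite problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damped Schwarz iterations are studied for consistent symmetric positive semidefinite systems, when the local corrections are applied in any order and may be computed from outdated iterates. It is assumed that every subdomain is used infinitely often and that each correction is overlooked by at most $\mu$ later ones. The iterates are shown to converge to a solution for every damping parameter $0<\theta<2/\Theta$, where $\Theta$ depends only on the schedule and the coupling graph. This contains the known convergence theorems for additive and multiplicative Schwarz. In the additive case $\Theta$ is a Lovász number, and the bound is optimal for every graph. With exact local solves, no bound on the delays is needed: a fixed $\theta\le c/\mu$ suffices, where $c>0$ depends only on the rank and the number of subdomains. If no correction overlooks one on its own subdomain, a damping parameter valid for all matrices and all delays exists if and only if there are at most three subdomains.

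**Key words.** additive Schwarz, multiplicative Schwarz, asynchronous iterations, singular matrices, unbounded delays, Lovász number

**AMS subject classifications.** 65F10, 65M55, 65Y05

## 1. Introduction

Schwarz methods solve a linear system by repeated corrections on subdomains. For a symmetric positive semidefinite matrix with nonsingular proper principal submatrices, Nabben and Szyld [15, Theorems 4.2 and 5.2] proved that the multiplicative iteration converges, and that the additive iteration on $p$ subdomains converges for damping parameters $0<\theta<2/p$. They noted that $p$ can be replaced by the number $q$ of colors. The hypothesis on the submatrices has since been relaxed, and sharp rates for a fixed cyclic order are available; see, e.g., [6], [12], [20]. Without delays, convergence in an arbitrary order follows from the bounded variation theorems in [8], [18].

The additive and multiplicative methods are two particular schedules of one asynchronous iteration, for which less is known. The classical theory needs a contraction in a weighted max norm [5]; see [7] for Schwarz methods. Most positive definite matrices do not provide one. Energy arguments apply to all of them, but call for a step size which decreases with the maximal delay $\tau$; see, e.g., [2], [17], and [1], [4] for randomized methods. The best conditions of this kind known to us are $\theta<2/(2\tau+1)$ [16], and $\theta$ of order $(m\tau)^{-1/2}$ for gradient methods on $m$ processors [10]. Arbitrary delays have been handled by adapting the step size to the delay [10], [14], or by changing the iteration [19].

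In this paper we keep both the iteration and the damping parameter fixed. We assume that each subdomain is used infinitely often, with arbitrarily long gaps allowed, and that each correction is overlooked by a bounded number of later ones (section 2). We prove a convergence theorem which contains both theorems of [15] and requires nothing of the principal submatrices (sections 3 and 4). Its damping range is optimal for additive Schwarz on every coupling graph. It is also optimal for the class of schedules with delays at most $\tau$, when the number of subdomains is unrestricted (section 5).

Our principal result is that, with exact local solves, *a fixed positive damping parameter gives convergence however long the delays are*. It can be chosen from the rank, the number of subdomains, and the number of processors alone (section 6). To our knowledge this is new even for positive definite matrices. We then show that, when each subdomain has its own processor, the dependence on the rank can be removed for three subdomains but not for four (section 7). The uniformity in the matrix and the counterexample rely on two geometric theorems from [9] and [11], which we state where they are used. Inexact local solvers are considered last (section 8).

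## 2. The iteration and notation

Let $A\succeq O$ be a nonzero $n\times n$ matrix, and consider

$$Ax=b,\qquad b\in\mathcal R(A). \tag{2.1}$$

The restrictions $R_1,\dots,R_p$ have orthonormal rows, and the ranges of the $R_i^T$ span $\mathbb R^n$. This includes overlapping Boolean restrictions and coarse spaces. Let $A_i=R_iAR_i^T$, with Moore–Penrose inverse $A_i^\dagger$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the spectral norm.

A *schedule* is a sequence of pairs $(i_k,s(k))$, $k\ge0$, with $1\le i_k\le p$ and $0\le s(k)\le k$. It defines the iteration

$$x^{k+1}=x^k+\theta R_{i_k}^TA_{i_k}^\dagger R_{i_k}\bigl(b-Ax^{s(k)}\bigr). \tag{2.2}$$

The *delay* of update $k$ is $k-s(k)$. We say that $k$ *overlooks* $j$ if $s(k)\le j<k$.

**Definition 2.1.** *A schedule is $\mu$-admissible if each subdomain occurs infinitely often and each update is overlooked by at most $\mu$ updates.*

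Suppose that each of $m$ processors repeatedly reads the current iterate, computes a correction, and adds it. The second condition then holds with $\mu=m-1$, whatever the speeds of the processors. In particular, the delays may be unbounded.

With $i_k=1+(k\bmod p)$, multiplicative Schwarz corresponds to $s(k)=k$ and $\theta=1$, and damped additive Schwarz to $s(k)=p\lfloor k/p\rfloor$. A finite schedule is called a *round*. When rounds are concatenated, each starts from the result of the preceding one.

Fix a solution $x^*$ of (2.1). The matrix $Q_i=A^{1/2}R_i^TA_i^\dagger R_iA^{1/2}$ is the orthogonal projection onto $W_i=\mathcal R(A^{1/2}R_i^T)$. The errors $e_k=A^{1/2}(x^k-x^*)$ lie in $\mathcal R(A)$ and satisfy

$$e_{k+1}=e_k-\theta g_k,\qquad g_k=Q_{i_k}e_{s(k)}. \tag{2.3}$$

Let $\lambda$ be the smallest positive eigenvalue occurring among the $A_i$. The local correction lies in $\mathcal R(A_{i_k})$, and therefore

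$$\|x^{k+1}-x^k\|\le\theta\lambda^{-1/2}\|g_k\|. \tag{2.4}$$

We say that (2.2) *converges absolutely* if, for every $b\in\mathcal R(A)$ and every $x^0$, the sum $\sum_k\|x^{k+1}-x^k\|$ is finite and the limit solves (2.1).

A *coupling graph* is a graph $\mathcal G$ on $\{1,\dots,p\}$ such that $R_iAR_j^T=O$, i.e., $W_i\perp W_j$, whenever $i\ne j$ are not adjacent. The complete graph is always one.

## 3. Energy estimates and absolute convergence

For a singular matrix, $e_k\to0$ does not by itself prevent $x^k$ from drifting along the null-space. In this section we show that a suitable energy estimate excludes such a drift.

For a finite interval of integers $J=[t,t')$, put

$$\Gamma(J)^2=\sum_{k\in J}\|g_k\|^2,\qquad \beta(J)=\sum_{k\in J,\ s(k)<t}\bigl(\|g_k\|+\|e_{s(k)}-e_t\|\bigr).$$

For $k\in J$ let $s'(k)=\max\{s(k),t\}$ and

$$f_k=e_{s'(k)}-e_k=\theta\sum_{s'(k)\le j<k}g_j.$$

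**Lemma 3.1.** *For every $J=[t,t')$,*

$$\|e_t\|^2-\|e_{t'}\|^2\ge\theta(2-\theta)\Gamma(J)^2-2\theta\sum_{k\in J}g_k^Tf_k-2\theta\beta(J)^2. \tag{3.1}$$

*If $t=0$, then $\beta(J)=0$ and equality holds.*

*Proof.* Since $g_k^Te_{s(k)}=\|g_k\|^2$, we have

$$\|e_k\|^2-\|e_{k+1}\|^2=\theta(2-\theta)\|g_k\|^2-2\theta g_k^T(e_{s(k)}-e_k).$$

The vector $e_{s(k)}-e_k$ equals $f_k$ if $s(k)\ge t$, and $f_k+e_{s(k)}-e_t$ otherwise. Summation over $J$ gives the result. ∎

The next proof uses induction on the number of operators in use, an idea taken from the theory without delays [8], [18].

**Lemma 3.2.** *Let the schedule be $\mu$-admissible. Assume that there are $c_0,C_0>0$ such that, for every $J=[t,t')$,*

$$c_0\Gamma(J)^2\le\|e_t\|^2-\|e_{t'}\|^2+C_0\beta(J)^2. \tag{3.2}$$

*Then $\sum_k\|g_k\|\le C\|e_0\|$, where $C$ depends only on $W_1,\dots,W_p$, $\theta$, $\mu$, $c_0$, and $C_0$. Moreover, $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\lim x^k$ solves (2.1).*

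*Proof.* We write $\lesssim$ for inequalities up to a constant depending only on the listed quantities.

Each integer lies in at most $\mu+1$ of the intervals $[s(k),k]$. Taking these in the order of their left endpoints, we can assign them to $\mu+1$ processors so that the intervals of each processor are disjoint. Thus $s(k)>j$ whenever $j<k$ have the same processor. The *label* of an update is the pair formed by its processor and its subdomain.

We claim that there are constants $K_\nu$ such that

$$\sum_{k\in J}\|g_k\|\le K_\nu\max_{k\in J}\|g_k\| \tag{3.3}$$

for every finite interval $J$ with at most $\nu$ distinct labels. An empty maximum is taken to be zero, so that the case $\nu=0$ is trivial.

Let $J$ have exactly $\nu\ge1$ labels. Starting from the left, cut it into shortest intervals $J_1,\dots,J_r$ each containing all $\nu$ labels, and a possibly empty remainder $J_{r+1}$ with fewer labels. Put $a_l=\max_{k\in J_l}\|g_k\|$. For $l\le r$, deleting the last element of $J_l$ removes a label. The induction hypothesis thus gives

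$$\sum_{k\in J_l}\|g_k\|\le(K_{\nu-1}+1)a_l,\qquad 1\le l\le r+1. \tag{3.4}$$

If $r=1$, this proves (3.3). Otherwise fix $2\le l\le r$, and let $J'=J_l\cup\dots\cup J_{r+1}=[t,t')$.

Every processor occurring in $J$ occurs both in $J_{l-1}$ and in $J_l$. Hence

$$s(k)\ge\min J_{l-1}\quad(k\in J_l),\qquad s(k)\ge t\quad(k\in J'\setminus J_l). \tag{3.5}$$

By (3.4) and (3.5), $\|e_{s(k)}-e_t\|\lesssim a_{l-1}+a_l$ for $k\in J_l$. The updates contributing to $\beta(J')$ lie in $J_l$ and overlook $t-1$, so there are at most $\mu$ of them. It follows that $\beta(J')\lesssim a_{l-1}+a_l$.

Each subdomain $i$ occurring in $J$ equals $i_k$ for some $k\in J_l$, whence

$$\|Q_ie_t\|\le\|g_k\|+\|e_{s(k)}-e_t\|\lesssim a_{l-1}+a_l. \tag{3.6}$$

Let $Q$ be the orthogonal projection onto the sum of these $W_i$. On this sum, $\max_i\|Q_i\,\cdot\,\|$ is a norm, and there are only finitely many such sums. Therefore $\|Qe_t\|\lesssim a_{l-1}+a_l$. Since $e_t-e_{t'}\in\mathcal R(Q)$, we also have $\|e_t\|^2-\|e_{t'}\|^2\le\|Qe_t\|^2$.

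Put $u_l=a_l^2+\dots+a_{r+1}^2$. Applying (3.2) to $J'$, we obtain a constant $K$ such that

$$u_{l+1}\le u_l\le\Gamma(J')^2\le K(a_{l-1}^2+a_l^2)=K(u_{l-1}-u_{l+1}).$$

Consequently,

$$u_{l+1}\le\frac K{K+1}\,u_{l-1},\qquad 2\le l\le r, \tag{3.7}$$

and $u_1=a_1^2+u_2\le(1+2K)\max_la_l^2$. Thus $\sum_la_l\le\sum_lu_l^{1/2}\lesssim\max_la_l$. Together with (3.4), this completes the induction.

There are at most $(\mu+1)p$ labels, and (3.2) with $t=0$ gives $\|g_k\|\le c_0^{-1/2}\|e_0\|$ for all $k$. Hence $\sum_k\|g_k\|\le C\|e_0\|$. By (2.4) the steps are summable, and $x^k$ has a limit $x^\infty$.

Admissibility implies $s(k)\to\infty$. Since $g_k\to0$ and each subdomain occurs infinitely often, $Q_iA^{1/2}(x^\infty-x^*)=0$ for all $i$. This means that $R_i(Ax^\infty-b)=0$ for all $i$, i.e., $Ax^\infty=b$. ∎

*Remark 3.3.* The proof also gives a rate. Let $0=t_0<t_1<\cdots$ be such that each $J_l=[t_{l-1},t_l)$ contains every subdomain, and $s(k)\ge t_{l-1}$ for $k\ge t_l$. These intervals satisfy (3.5), and (3.3) takes the place of (3.4). Thus (3.7) holds for them, and $\|x^k-x^\infty\|\le C'\gamma^l\|e_0\|$ for $k\ge t_l$, with $C'$ and $\gamma<1$ independent of their lengths.

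## 4. Convergence for a given schedule

For a finitely supported family $h=(h_k)$ of vectors in any Euclidean space, let

$$F(h)=\sum_k\|h_k\|^2+2\sum_k\ \sum_{s(k)\le j<k}h_j^Th_k.$$

Call $h$ *compatible* with $\mathcal G$ if $h_j\perp h_k$ whenever $i_j\ne i_k$ are not adjacent in $\mathcal G$. We define

$$\Theta=\sup\Bigl\{F(h):\ h\text{ compatible},\ \sum_k\|h_k\|^2=1\Bigr\}\in[1,\infty]. \tag{4.1}$$

This number depends only on the schedule and on $\mathcal G$. For a round, it is the value of a semidefinite program in the Gram matrix of $h$. For a concatenation of rounds, $F$ splits into a sum, and $\Theta$ is the supremum of the values for the individual rounds.

**Theorem 4.1.** *Let $A$ be symmetric positive semidefinite with coupling graph $\mathcal G$, and let the schedule be $\mu$-admissible for some $\mu$. If $0<\theta<2/\Theta$, then (2.2) converges absolutely.*

*Proof.* The family $(g_k)_{k\in J}$ is compatible, because $g_k\in W_{i_k}$. The first two terms on the right of (3.1) add up to

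$$2\theta\Gamma(J)^2-\theta^2F\bigl((g_k)_{k\in J}\bigr)\ge\theta(2-\theta\Theta)\Gamma(J)^2.$$

Thus (3.2) holds with $c_0=\theta(2-\theta\Theta)$ and $C_0=2\theta$, and Lemma 3.2 applies. ∎

Without delays we have $\Theta=1$. The cyclic order with $\theta=1$ then gives [15, Theorem 5.2].

**Corollary 4.2.** *Let $A$ be symmetric positive semidefinite with coupling graph $\mathcal G$. Then additive Schwarz converges for $0<\theta<2/\vartheta(\overline{\mathcal G})$, where $\vartheta(\overline{\mathcal G})$ is the Lovász number of the complement of $\mathcal G$.*

*Proof.* For one additive round, $F(h)=\|\sum_kh_k\|^2$. Hence $\Theta$ is the maximum of $\sum_{i,j}X_{ij}$ over all $X\succeq O$ of trace one which vanish on the edges of $\overline{\mathcal G}$. This maximum is $\vartheta(\overline{\mathcal G})$ [13]. ∎

If $\mathcal G$ has a coloring with $q$ colors, grouping the $h_k$ by color gives $\vartheta(\overline{\mathcal G})\le q\le p$. The corollary therefore contains the convergence statement of [15, Theorem 4.2] and its colored version, and the improvement can be strict. For a ring with an odd number $p\ge5$ of subdomains, as may arise from periodic boundary conditions, $q=3$ while $\vartheta(\overline{\mathcal G})=1+\sec(\pi/p)$ [13]. The limit $2/3$ is then replaced by a number tending to $1$. The connection between $\vartheta$ and sums of projections is itself classical; see [3], [13].

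**Corollary 4.3.** *Let $A$ be symmetric positive semidefinite, and let the schedule be $\mu$-admissible with delays at most $\tau$. Then (2.2) converges absolutely if*

$$0<\theta<\frac2{1+\sqrt{\mu\tau}+\min\{\sqrt{\mu\tau},\,3\mu/\sqrt2\}}. \tag{4.2}$$

*Proof.* On any finite initial segment, let $N_{kj}=1$ if $k$ overlooks $j$, and $N_{kj}=0$ otherwise. Then $F(h)\le(1+\|N+N^T\|)\sum_k\|h_k\|^2$. The row sums of $N$ are at most $\tau$, and its column sums are at most $\mu$. Hence $\|N\|\le\sqrt{\mu\tau}$, which gives the first bound in the minimum.

The column sums of $N^2$ are at most $\mu^2$. Each of its rows has at most $2\tau$ nonzero entries, all at most $\mu$. Thus $\|N^2\|\le\mu\sqrt{2\mu\tau}$. For $Z=\begin{bmatrix}N\\N^T\end{bmatrix}$, the block form of $ZZ^T$ gives $\|Z\|^2\le\|N\|^2+\|N^2\|$. Since $\|(N+N^T)y\|^2=\|Zy\|^2+2y^TN^2y$, we conclude that

$$\|N+N^T\|^2\le\mu\tau+3\mu\sqrt{2\mu\tau}\le\bigl(\sqrt{\mu\tau}+3\mu/\sqrt2\bigr)^2.\qquad∎$$

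If only the delays are restricted, we can take $\mu=\tau$. Condition (4.2) then becomes the condition $\theta<2/(2\tau+1)$ of [16]. Here it gives convergence of the iterates themselves for singular $A$, with no bound on the gaps between visits to a subdomain.

## 5. Sharpness of the damping range

We first show how to turn a configuration of subspaces into a matrix.

**Lemma 5.1.** *Let $W_1,\dots,W_p$ be nonzero subspaces of a Euclidean space. Assume that the linear map $S$ produced by a round of (2.3) has a real eigenvalue $\eta$ with $|\eta|>1$. Then there are $A\succ O$ and nonoverlapping Boolean restrictions, with $R_iAR_j^T=O$ whenever $W_i\perp W_j$, such that repeating this round gives unbounded iterates for some $x^0$.*

*Proof.* Let the columns of $B_i$ be an orthonormal basis of $W_i$. Put $B=[B_1,\dots,B_p]$, and let $R_i$ select the $i$th block. For $A=B^TB$ we have $A_i=I$ and $BR_i^TR_iA=Q_iB$. The iteration matrix $T$ of the round therefore satisfies $BT=SB$.

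Since $\mathcal R(S-I)\subseteq\mathcal R(B)$ and $\eta\ne1$, the number $\eta$ is an eigenvalue of $S$ restricted to $\mathcal R(B)$, and hence of $T$. By continuity, $\rho(T)>1$ also holds for $A=B^TB+\varepsilon I$ with small $\varepsilon>0$. ∎

**Theorem 5.2.** *Consider a round which uses each of $p$ subdomains once, and a graph $\mathcal G$ on these subdomains. Let $\Theta$ be given by (4.1), and let $\theta>2/\Theta$.*

(i) *Take two copies of $\mathcal G$, with all edges between the copies, and perform the round on each copy in turn. This schedule has the same $\Theta$, and its iterates are unbounded for some $x^0$ and some $A\succ O$ with this coupling graph.*

(ii) *If the round is that of additive Schwarz, then additive Schwarz has unbounded iterates for some $x^0$ and some $A\succ O$ with coupling graph $\mathcal G$ itself.*

*Proof.* Choose a compatible family $h_0,\dots,h_{p-1}$ with $\theta F(h)>2\sum_k\|h_k\|^2$. By adding small mutually orthogonal components in new directions, we may assume that it is linearly independent. Let $W_{i_k}$ be the line spanned by $h_k$, and choose $e_0$ such that

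$$h_k^Te_0=\|h_k\|^2+\theta\sum_{j<s(k)}h_k^Th_j,\qquad 0\le k<p.$$

Then $e_0\ne0$, and induction on $k$ gives $g_k=h_k$. By the equality case of Lemma 3.1, the map $S$ of the round satisfies

$$\|Se_0\|^2-\|e_0\|^2=\theta^2F(h)-2\theta\sum_k\|h_k\|^2>0.$$

In the additive case $S$ is symmetric, so it has an eigenvalue of modulus greater than one. Lemma 5.1 gives (ii).

For (i), let $\eta=\|Se_0\|/\|e_0\|>1$, and let $U$ be a reflection, or the identity, with $USe_0=\eta e_0$. For the second copy use the lines $UW_i$. The two rounds together produce $(USU)S$, which maps $e_0$ to $\eta^2e_0$. Lemma 5.1 applies again. The value of $\Theta$ is unchanged because the schedule is a concatenation of copies of the round. ∎

**Corollary 5.3.** *Let $1\le\mu\le\tau$ and $\theta>2/(1+\mu+\sqrt{\mu\tau})$. Then (2.2) has unbounded iterates for some $A\succ O$, some decomposition and initial vector, and some $\mu$-admissible schedule with delays at most $\tau$.*

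*Proof.* Call $k$ slow if $k\bmod\tau<\mu$, and fast otherwise. In a round of length $p$, put $s(k)=\max\{k-\tau,0\}$ for slow updates and $s(k)=k$ for fast ones. No update is overlooked more than $\mu$ times. Away from the ends of the round, each update is overlooked by exactly $\mu$ slow ones, and each slow update overlooks $\mu$ slow and $\tau-\mu$ fast ones.

Let $y_k=1+\sqrt{\tau/\mu}$ for slow $k$, and $y_k=1$ for fast $k$. With $N$ as in Corollary 4.3, these counts give

$$\bigl((N+N^T)y\bigr)_k=(\mu+\sqrt{\mu\tau})\,y_k,\qquad \tau\le k<p-\tau.$$

For the complete graph it follows that $\liminf_{p\to\infty}\Theta\ge1+\mu+\sqrt{\mu\tau}$. Now apply Theorem 5.2(i) with $p$ large. ∎

Thus (4.2) is optimal for $\mu=\tau$, and it is asymptotically optimal, including the constant, as $\tau/\mu\to\infty$.

## 6. Convergence with unbounded delays

Corollary 5.3 may suggest that $\theta$ has to tend to zero as the delays grow. In those examples, however, the number of subdomains grows as well. We now show that for a fixed problem no such reduction is needed.

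Our first result also allows the components of the iterate to be read at different times. Let $x^{s(k)}$ in (2.2) be replaced by a vector $\hat x^k$ with

$$\hat x^k_l=x_l^{s_l(k)},\qquad s(k)\le s_l(k)\le k,\quad l=1,\dots,n. \tag{6.1}$$

For $e\in\mathcal R(A)$ define

$$\varphi(e)=\sup\sum_{l=1}^M\bigl\|Q_{j_l}(I-Q_{j_{l-1}})\cdots(I-Q_{j_1})e\bigr\|,$$

the supremum being over all finite sequences $j_1,\dots,j_M$. Lemmas 3.1 and 3.2, with $\mu=0$ and $\theta=1$, give a constant $L$ such that $\varphi(e)\le L\|e\|$; cf. [8], [18]. Put $\sigma=(\|A\|/\lambda)^{1/2}\ge1$.

**Theorem 6.1.** *Let $A$ be symmetric positive semidefinite, let $\mu\ge1$, and let*

$$0<\theta<\frac1{(L+1)\sigma\mu}.$$

*Then the iteration converges absolutely for every $\mu$-admissible schedule and all reads of the form (6.1).*

*Proof.* The function $\varphi$ is a seminorm, and its definition gives $\varphi((I-Q_i)e)\le\varphi(e)-\|Q_ie\|$. Since $\theta<1$, convexity yields

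$$\varphi((I-\theta Q_i)e)\le\varphi(e)-\theta\|Q_ie\|.$$

We now have $e_{k+1}=e_k-\theta g_k$ with $g_k=Q_{i_k}e_k+\delta_k$ and $\delta_k=Q_{i_k}A^{1/2}(\hat x^k-x^k)$. Therefore

$$\varphi(e_{k+1})\le\varphi(e_k)-\theta\|g_k\|+\theta(L+1)\|\delta_k\|. \tag{6.2}$$

The vector $x^k-\hat x^k$ is a sum of the steps overlooked by $k$, each with some components set to zero. Inequality (2.4) remains valid, so $\|\delta_k\|\le\theta\sigma\sum_{s(k)\le j<k}\|g_j\|$. Each $j$ appears for at most $\mu$ values of $k$. Summing (6.2), we obtain for every $M$

$$\theta\bigl(1-\theta(L+1)\sigma\mu\bigr)\sum_{k<M}\|g_k\|\le L\|e_0\|.$$

The steps are thus summable. Since $s(k)\to\infty$, the sequences $\hat x^k$ and $x^k$ have the same limit, and it is a solution as in Lemma 3.2. ∎

*Remark 6.2.* The bound on the number of times an update is overlooked cannot be dropped. For point relaxation with $A\succ O$ of unit diagonal and $0<\theta\le1$, convergence under all chaotic schedules requires $\rho(|I-\theta A|)<1$ [5]. This is equivalent to $\rho(|I-A|)<1$, so that damping is of no help there.

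We return to the iteration (2.2), and remove the dependence of the damping parameter on the entries of $A$. We say that a subfamily of the $W_i$ has *path constant* $\kappa$ if

$$\|y_M-y_0\|^2\le\kappa\sum_{l<M}\|y_{l+1}-y_l\|\max\{\|Q_{j_l}y_l\|,\|Q_{j_l}y_{l+1}\|\} \tag{6.3}$$

whenever $y_0,\dots,y_M\in\mathcal R(A)$ and each $y_{l+1}-y_l$ lies in a member $W_{j_l}$ of the subfamily.

**Lemma 6.3.** *Let the schedule be $\mu$-admissible. Assume that, for every $k$, the subspaces of the updates overlooked by $k$ have path constant $\kappa$. If $0<\theta\le1/5$ and $\kappa\mu\theta\le2/5$, then (2.2) converges absolutely.*

*Proof.* Fix $J=[t,t')$, and write $\Gamma=\Gamma(J)$, $\beta=\beta(J)$, and $Y^2=\sum_{k\in J}\|f_k\|^2$. By (2.3), both $\|Q_{i_j}e_j\|$ and $\|Q_{i_j}e_{j+1}\|$ are at most $\|g_j\|+\|e_{s(j)}-e_j\|$.

Apply (6.3) to the path $e_{s'(k)},\dots,e_k$ and sum over $k\in J$. Each step is counted at most $\mu$ times, so that

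$$Y^2\le\kappa\mu\theta\sum_{j\in J}\|g_j\|\bigl(\|g_j\|+\|e_{s(j)}-e_j\|\bigr)\le\tfrac25\bigl(\Gamma^2+\Gamma Y+\beta^2\bigr).$$

Using $2\Gamma Y\le\Gamma^2+Y^2$, we find $Y^2\le\frac34\Gamma^2+\frac12\beta^2$. Hence

$$2\sum_{k\in J}g_k^Tf_k\le\Gamma^2+Y^2\le\tfrac74\Gamma^2+\tfrac12\beta^2.$$

Substitution in (3.1) gives (3.2) with $c_0=\theta(\frac14-\theta)>0$ and $C_0=\frac52\theta$. ∎

We use the following extension theorem of Kirchheim, Kopecká, and Müller [9]; see also [11].

**Proposition 6.4.** *For all $p$ and $r$ there is a constant $C(p,r)>0$ with the following property. Given subspaces $L_1,\dots,L_p$ of $\mathbb R^r$ and points $u,v$ with $\|v-u\|=1$, there is a differentiable $\Phi:\mathbb R^r\to\mathbb R$ such that $\Phi(v)-\Phi(u)=1$, $\nabla\Phi(L_i)\subseteq L_i$ for all $i$, and $\nabla\Phi$ is Lipschitz continuous with constant $C(p,r)$.*

In [9] such a function is used to control orbits of exact projections. The same device controls the paths in (6.3).

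**Theorem 6.5.** *For all $p$ and $r$ there is $c(p,r)>0$ with the following property. Let $A$ be symmetric positive semidefinite of rank $r$, with any decomposition into $p$ subdomains. If $\mu\ge1$ and*

$$0<\theta\le c(p,r)/\mu,$$

*then (2.2) converges absolutely for every $\mu$-admissible schedule.*

*Proof.* We show that the whole family has path constant $C=C(p,r)$. Since (6.3) is homogeneous, we may assume that $\|y_M-y_0\|=1$. Apply Proposition 6.4 in $\mathcal R(A)$, with $L_i=W_i^\perp\cap\mathcal R(A)$, $u=y_0$, and $v=y_M$. For $y\in\mathcal R(A)$ we have $y-Q_iy\in L_i$, and therefore

$$\|Q_i\nabla\Phi(y)\|=\bigl\|Q_i\bigl(\nabla\Phi(y)-\nabla\Phi(y-Q_iy)\bigr)\bigr\|\le C\|Q_iy\|.$$

The segment from $y_l$ to $y_{l+1}$ is parallel to $W_{j_l}$, and $\|Q_{j_l}y\|$ is convex along it. Hence $|\Phi(y_{l+1})-\Phi(y_l)|$ is at most $C$ times the $l$th term of the sum in (6.3). Summation proves (6.3). The theorem follows from Lemma 6.3 with $c(p,r)=\min\{1/5,\,2/(5C)\}$. ∎

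No condition number and no angle between subspaces enters this range, although the proof does not give $c(p,r)$ explicitly. The factor $1/\mu$ is necessary: for $A=I$ and nonoverlapping blocks, rounds of $\mu+1$ simultaneous updates of one block require $\theta<2/(\mu+1)$.

## 7. Varying the number of subdomains

We now ask whether a single damping parameter can serve for matrices of every rank. Call a schedule *exclusive* if each subdomain occurs infinitely often and no update overlooks an update of its own subdomain. The latter holds when each subdomain has its own processor.

Exclusive schedules are $(p-1)$-admissible. Indeed, if two updates of one subdomain overlooked the same update, the later of the two would overlook the earlier.

**Lemma 7.1.** *Any two subspaces have path constant $18$.*

*Proof.* By Jordan's theorem on principal angles, the space is an orthogonal sum of subspaces of dimension one or two, invariant under both projections, with both projections of rank one on each two-dimensional summand.

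Interpolate the path linearly. Let $y$ be its component in one summand, with endpoints $y_-$ and $y_+$, and let $D$ be the total variation of $\|y\|^2$. Then $D=2\int\|Q_jy\|\,\|y'\|$, where $j$ is the index of the current segment. It suffices to prove

$$\|y_+-y_-\|^2\le9D, \tag{7.1}$$

since summation over the summands and the Cauchy–Schwarz inequality then give (6.3) with $\kappa=18$.

In dimension one, $|y_+-y_-|^2\le2D$. In dimension two, let $R=\max\|y\|$. If $R^2\le2D$, then (7.1) is immediate. Otherwise $\|y\|^2\ge R^2-D>R^2/2$ along the path, so that $y$ has a continuous polar angle $\psi$.

Let $\psi_1,\psi_2$ be the polar angles of the null lines of the two projections, and put $w(\psi)=\min_j|\sin(\psi-\psi_j)|$. From $|\psi'|\le\|y'\|/\|y\|$ and $w(\psi)\le\|Q_jy\|/\|y\|$ we get

$$\int w(\psi)\,|\psi'|\le D/R^2.$$

Let $\alpha\in[0,\pi]$ be the angle between $y_-$ and $y_+$. The values of $\psi$ cover an interval of length $\alpha$. In this interval, the set where $w<\sin\xi$ has measure at most $4\xi$, for $0\le\xi\le\pi/2$. Rearranging $w$ increasingly, we obtain

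$$D/R^2\ge\int_0^\alpha\sin(\xi/4)\,d\xi=8\sin^2(\alpha/8)\ge\tfrac12\sin^2(\alpha/2).$$

It follows that

$$\|y_+-y_-\|^2=(\|y_+\|-\|y_-\|)^2+4\|y_+\|\|y_-\|\sin^2(\alpha/2)\le D+8D.\qquad∎$$

For three subspaces we use the following theorem of Kopecká and Müller [11], which builds on a construction of Paszkiewicz.

**Proposition 7.2.** *There are three closed subspaces $L_1,L_2,L_3$ of a Hilbert space, a vector $z_0$, and indices $j_l\in\{1,2,3\}$ such that the sequence in which $z_l$ is the orthogonal projection of $z_{l-1}$ onto $L_{j_l}$ does not converge in norm.*

**Theorem 7.3.**

(i) *If $p\le3$ and $0<\theta\le1/90$, then (2.2) converges absolutely for every symmetric positive semidefinite $A$, every decomposition, and every exclusive schedule.*

(ii) *If $p\ge4$, then for every $\theta>0$ there are $A\succ O$, a nonoverlapping decomposition, an initial vector, and a periodic, exclusive, $1$-admissible schedule for which (2.2) does not converge.*

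*Proof.* (i) The updates overlooked by any given update use at most two subdomains. Lemmas 6.3 and 7.1 apply with $\mu=2$ and $\kappa=18$.

(ii) For $\theta\ge2$, take $A=I$ and the cyclic order without delays. Let then $0<\theta<2$, and regard the space in Proposition 7.2 as a real Hilbert space. The norms $\|z_l\|$ decrease to a limit, but the sequence is not Cauchy. We can therefore find $l_1<l_2$ such that $u=z_{l_1}$ and $v=z_{l_2}$ satisfy

$$\|u-v\|^2>(1+2/\theta)\,d,\qquad d=\|u\|^2-\|v\|^2\ge0.$$

In particular, $v\ne0$.

Let $E$ be a finite-dimensional subspace strictly containing the span of $z_{l_1},\dots,z_{l_2}$. For $i\le3$, let $W_i$ be the orthogonal complement in $E$ of the vectors $z_l$ with $l_1<l\le l_2$ and $j_l=i$. For these $l$ we have $z_{l-1}-z_l\in W_i$ and $z_l\perp W_i$, so that $z_l=(I-Q_i)z_{l-1}$.

Put $g=\frac12(u-\|u\|v/\|v\|)$. Then $g\perp u-g$, and

$$-4v^Tg=\|u-v\|^2-(\|u\|-\|v\|)^2\ge\|u-v\|^2-d>2d/\theta.$$

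Let $W_4$ be the line spanned by $g$. We have $Q_4u=g$ and

$$\|v-\theta Q_4u\|^2\ge\|v\|^2-2\theta v^Tg>\|v\|^2+d=\|u\|^2.$$

The powers of $I-\theta Q_i$ tend to $I-Q_i$. Hence there is a finite product $\Pi$ of factors $I-\theta Q_i$, $i\le3$, such that $S=\Pi-\theta Q_4$ satisfies $\|Su\|>\|u\|$.

The map $S$ is produced by a round on two processors. The first reads the initial iterate for subdomain 4, the second performs the steps of $\Pi$ without delay, and then the first writes its correction. Reversing the steps of $\Pi$ gives a round with map $S^T$. The two rounds together produce $S^TS$, which has the eigenvalue $\|S\|^2>1$.

Any subdomain not yet used is assigned a new line orthogonal to all the other subspaces, and is updated once per period without delay. The resulting schedule is exclusive and $1$-admissible, and Lemma 5.1 completes the proof. ∎

In particular, for $p\ge4$ the constant in Theorem 6.5 cannot be independent of the rank. We do not claim that the value $1/90$ is optimal.

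## 8. Inexact local solvers

We conclude with the inexact solvers considered in [15, Theorem 6.1].

**Theorem 8.1.** *Theorem 4.1 and Corollaries 4.2 and 4.3 remain valid if each $A_i^\dagger$ in (2.2) is replaced by $\tilde A_i^{-1}$, where $\tilde A_i$ is symmetric positive definite and $\tilde A_i\succeq A_i$.*

*Proof.* We now have $g_k=\tilde Q_{i_k}e_{s(k)}$, where $\tilde Q_i=A^{1/2}R_i^T\tilde A_i^{-1}R_iA^{1/2}$. This matrix is symmetric with range $W_i$, and its nonzero eigenvalues lie in $[\varepsilon,1]$ for some $\varepsilon>0$ common to all $i$. Therefore

$$g_k\in W_{i_k},\qquad g_k^Te_{s(k)}\ge\|g_k\|^2,\qquad\|Q_{i_k}e_{s(k)}\|\le\varepsilon^{-1}\|g_k\|.$$

The first two relations give (3.1) and (3.2) as before. The third gives (3.6) with a different constant, and shows that the limit is a solution. Finally,

$$x^{k+1}-x^k=-\theta R_{i_k}^T\tilde A_{i_k}^{-1}R_{i_k}A^{1/2}Q_{i_k}e_{s(k)},$$

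so that the third relation also gives (2.4) with a different constant. The remainder of the proof of Lemma 3.2 is unchanged. ∎
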